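# Counting the Response Regions of Randomly Initialized PoLU and ELU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Power Linear Unit (PoLU) was proposed with the argument that a power $n>1$ gives a deep network more response regions than ReLU does. That argument uses hand-picked weights. In this paper we count the regions of fully connected networks with $d$ inputs, $L$ hidden layers of width $w$, and independent centered Gaussian parameters. We bound the size of the region around an input from both sides, in terms of scalar sums along the forward pass. This controls the number $N$ of regions needed to cover a fixed fraction of the input cube.

Suppose that $n\ne1$, that the biases vanish after the first layer, and that $w,L\to\infty$ with $\log^2w=o(L)$ and $\log L=o(w)$. The following hold in probability. First, under Xavier initialization with $d=o(w)$, we have $\log N\sim h\,dL$ with an explicit $h>0$ when $n>1$, while $\log N=o(dL)$ for $n<1$ and for ReLU. Second, under the same initialization with $n>1$ and $d\ge w$, $N$ is at least exponential in the total number $wL$ of neurons. Third, under He initialization with $d=o(\sqrt w)$, we have $\log N\sim\sqrt{2/\pi}\,\gamma d\sqrt L$ if $L=o(w)$ and $\log N\sim(\sqrt5/4)\,\gamma dL/\sqrt w$ if $w=o(L)$, where $\gamma=n^2/(2n+1)$. Corresponding results hold for ELU, and for $n=1$ if activation patterns are counted.

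## 1 Introduction

Much of the theory of deep learning tries to explain what depth is good for. A common yardstick is the number of regions into which a network divides its input space. For ReLU networks, the largest possible number is exponential in the depth [2, 3]. Li, Ding and Li [1] asked how the activation function affects this kind of flexibility. They introduced the PoLU,
$$f_n(t)=t\quad(t\ge0),\qquad f_n(t)=(1-t)^{-n}-1\quad(t<0),$$
and argued by an explicit construction that a power $n>1$ multiplies the lower bound known for ReLU by $2^{d(L-1)}$.

A maximum over all weights says little about an ordinary network. Hanin and Rolnick [4, 5] showed that, in fixed input dimension, a randomly initialized ReLU network has on average only polynomially many regions. Similar bounds hold for other piecewise linear units [6, 7]. This leaves open whether a change of activation gives more regions to a network initialized in the usual way, and how many more.

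In this paper we answer that question for PoLU and ELU [8]. Let the hidden weights have variance $\sigma^2/w$, so that $\sigma^2=1$ is Xavier initialization [9] and $\sigma^2=2$ is He initialization [10]. Let $N$ be the number of response regions needed to cover a fixed fraction of the input cube. Take PoLU with $n\neq1$, zero biases after the first layer, and $w,L\to\infty$ with $d=o(\sqrt w)$, $\log^2w=o(L)$ and $\log L=o(w)$. With $\gamma=n^2/(2n+1)$, we prove the following asymptotics in probability.

| Weight variance | $\log N$ |
|---|---|
| $\sigma^2\le 2/(1+n^2)$, or $\sigma^2>2$ | $O\big(d\log(wL)+dL/w\big)$ |
| $2/(1+n^2)<\sigma^2<2$ | $\sim h\,dL$, with explicit $h=h(n,\sigma)>0$ |
| $\sigma^2=2$ and $L=o(w)$ | $\sim\sqrt{2/\pi}\;\gamma\,d\sqrt L$ |
| $\sigma^2=2$ and $w=o(L)$ | $\sim(\sqrt5/4)\,\gamma\,dL/\sqrt w$ |

ReLU obeys the first bound at every variance. Under Xavier initialization, the condition $n>1$ of [1] is therefore exactly the condition for a positive exponential rate. Under He initialization, every power gives superpolynomially many regions. The last row is an effect of finite width, which disappears if $w\to\infty$ is taken first.

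## 2 Related Work

The bounds of [4, 5, 6, 7] on expected numbers of regions concern piecewise linear networks whose gradients are controlled uniformly in the depth. They are upper bounds. We include ReLU below only for comparison.

Mean field theory studies the limit of infinite width. Poole et al. [11] and Schoenholz et al. [12] identified a chaotic phase in which nearby inputs separate exponentially, and our constant $h$ is their separation rate. Hayou et al. [13] studied the edge of this phase for ELU and other units. Yang and Schoenholz [14] found gradient growth of order $e^{\Theta(\sqrt L)}$ in residual tanh networks. Raghu et al. [15] bounded the expected length of the image of a curve from below, and related it experimentally to the number of regions crossed.

The closest rigorous count is due to Di Lillo [16]. It gives the expected number of critical points of the limiting Gaussian field, which is exponential in the depth in the chaotic phase. It takes the width to infinity first, keeps the variance equal in all layers, and requires a twice differentiable field. At finite width, [17, 18] describe limits in which depth is proportional to width, [19] proves limit theorems for deep leaky ReLU networks, and [20] studies the shift of the edge of chaos. We know of no earlier matching upper and lower bounds on the regions of random PoLU or ELU networks of finite width.

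Our method borrows several ideas. The relation between expansion and a count of itineraries is that of Pesin's entropy formula, whose random version is in [21]. Negative moments of the distance between two trajectories are a standard tool for stochastic flows [22]. The Gaussian Poincaré inequality was used to compare forward and backward gains in [23]. The main technical step here is Lemma 2, a one-layer estimate that is uniform in the scale of the signal and loses only $O(1/w)$ per layer for a fixed moment. This is accurate enough to detect growth of order $w^{-1/2}$.

## 3 Response Regions of a Random Network

In this section we estimate the size of the region that contains a given input. We begin with the definitions.

**Definition 1.** A *rectifier* is a continuous function $\phi$ with $\phi(t)=t$ for $t\ge0$, whose restriction to $(-\infty,0]$ is smooth, nondecreasing and convex, with $\phi''(t)$ and $t\phi''(t)$ bounded. Its *slope* is $a=\phi'(0^-)$. It is *saturating* if also $\phi'>0$ on $(-\infty,0)$, $\phi''(0^-)>0$, and $b=-\phi(-\infty)$ is finite. In that case we put $\gamma=\int_{-\infty}^0\phi'(t)^2dt$.

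PoLU with $n>0$ is saturating, with $(a,b,\gamma)=(n,1,n^2/(2n+1))$. So is ELU, whose negative branch is $\alpha(e^t-1)$, with $(a,b,\gamma)=(\alpha,\alpha,\alpha^2/2)$. ReLU and leaky ReLU are rectifiers that are not saturating.

Put $K=\max(1,a)$ and $\phi_r(t)=\phi(rt)/r$. For every $r>0$, the function $\phi_r$ is $K$-Lipschitz and $\phi_r'$ has total variation at most $2K$.

**Definition 2.** Fix $\sigma>0$ and $\beta\ge0$. The *random network* on $(0,1)^d$ is
$$u^0=\sigma\big(x/\sqrt d,\,1\big),\quad z^l=G^lu^{l-1},\quad u^l=\big(\sigma\phi(z^l)/\sqrt w,\,\beta\big),\quad F=g\cdot u^L,$$
where $1\le l\le L$, each matrix $G^l$ has $w$ rows, and all entries of $G^1,\dots,G^L,g$ are independent standard Gaussians. We write $u^l=\Phi_l(u^{l-1})$ and $r_l=|u^l|$.

This is the usual network with weight variance $\sigma^2/\text{fan-in}$. The biases have variance $\sigma^2$ in the first layer and $\beta^2$ afterwards. Given the earlier layers, the entries of $z^l(x)$ are independent $\mathcal N(0,r_{l-1}^2)$.

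**Definition 3.** A *response region* is a connected component of the set of inputs near which $F$ is continuously differentiable and no partial derivative of $F$ vanishes. The *activation pattern* of $x$ is the list of indicators $\mathbf 1[z^l_i(x)>0]$, and a *cell* is the set of all inputs with a given pattern. We write $\mathcal R(x)$ and $\mathcal C(x)$ for the response region and the cell of $x$.

The first notion is our precise reading of the definition in [1], which asks that $F$ be differentiable and monotonic on the region.

Below, $Z$ is a standard Gaussian, and $c,C>0$ denote varying constants that depend only on $\phi,\sigma,\beta$. Define
$$D(r)=\mathbb E\,\phi_r'(Z)^2,\qquad m(r)=\mathbb E\,\phi_r(Z)^2+\frac{\beta^2}{\sigma^2r^2},\qquad \psi(r)=\frac{D(r)}{m(r)},$$
with $\psi(0)=1$. Call $r>0$ *admissible* if $r\ge\min(\beta,\sigma)$. Every nonzero $r_l$ is admissible, and $1/2\le D,m\le C$ at admissible points. The size of a region is governed by
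$$S_l(x)=\frac12\sum_{j<l}\log\psi(r_j(x)),\qquad S^*(x)=\max_{0\le l\le L}S_l(x).$$

**Theorem 1.** *Let $\phi$ be a rectifier, $w\ge C$, $x\in(0,1)^d$, $0<\delta<1/2$ and $1\le s\le\min(d,cw)$. With probability at least $1-\delta-Le^{-cw}$, both of the following hold.*

*(a)* $\operatorname{vol}\mathcal C(x)\le (L^2/\delta)\exp\big(-sS^*(x)+Cs+Cs^2L/w\big)$.

*(b) $\mathcal C(x)\cap\mathcal R(x)$ contains every $y\in(0,1)^d$ with*
$$|y-x|\le\big(\delta/(wLd)\big)^{C}\exp\big(-S^*(x)-CL/w\big).$$

*Moreover:*

*(c) If $\phi$ is saturating and $a\ne1$, then almost surely every response region lies in a cell.*

The proof needs two lemmas.

**Lemma 1.** *(a) For fixed vectors $u\ne0$ and $t$, we have $\mathbb E|\Phi_l'(u)t|^2\le\sigma^2D(|u|)\,|t|^2$.*

*(b) For ReLU and leaky ReLU, $\psi\le1$.*

*(c) If $\phi$ is saturating, then $\frac12\log\psi(r)\sim\gamma/(r\sqrt{2\pi})$ as $r\to\infty$. If also $\beta=0$, then $1<\psi(r)\le1+Cr^2$ for all $r>0$.*

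*Proof.* Let $f$ be the odd function that agrees with $\phi_r$ on the negative axis. Then $2D=1+\mathbb Ef'(Z)^2$, and $2m=1+\mathbb Ef(Z)^2$ when $\beta=0$.

(a) Let $r=|u|$, and let $\rho$ be the cosine of the angle between $u$ and $t$. The left side equals
$$\sigma^2|t|^2\,\mathbb E\big[\phi_r'(Z)^2(\rho^2Z^2+1-\rho^2)\big].$$
Since $f'(Z)^2$ is a nonincreasing function of $|Z|$, its covariance with $Z^2$ is at most zero. Hence $\mathbb E[Z^2\phi'_r(Z)^2]\le D$.

(b) Here $f$ is linear, so $D=\mathbb E\phi_r(Z)^2\le m$.

(c) We have $m=\frac12+O(r^{-2})$ and
$$D=\frac12+\frac1{r\sqrt{2\pi}}\int_{-\infty}^0\phi'(t)^2e^{-t^2/2r^2}dt,$$
which gives the first claim. Now let $\beta=0$, and let $c_k$ be the coefficients of $f$ in the orthonormal Hermite basis. Then
$$2(D-m)=\sum_{k\text{ odd}}(k-1)c_k^2.$$
This sum is positive because $f$ is not linear. It does not change when $at$ is subtracted from $f(t)$, so it is at most $\mathbb E(f'(Z)-a)^2\le Cr^2$. ∎

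We use the standard concentration inequalities of [25]. In particular, a $K$-Lipschitz function $H$ of a standard Gaussian vector has variance at most $K^2$ and satisfies $\mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{K^2\lambda^2/2}$.

Call a random variable $\Delta$ *concentrated* if $\mathbb Ee^{\lambda\Delta}\le e^{C(|\lambda|+\lambda^2)/w}$ for all real $\lambda$. Then $|\mathbb E\Delta|$ and $\mathbb E\Delta^2$ are at most $C/w$, and
$$\mathbb P(|\Delta|>t)\le Ce^{-cwt^2}.\tag{1}$$
Hence $\mathbb Ee^{cw\Delta^2}\le C$, and Jensen's inequality gives $\mathbb Ee^{\lambda\Delta^2}\le e^{C\lambda/w}$ for $0\le\lambda\le cw$. By Hölder's inequality, any fixed linear combination $\Xi$ of three concentrated variables and their squares satisfies
$$\mathbb Ee^{\lambda\Xi}\le e^{C\lambda^2/w}\qquad(1\le\lambda\le cw).\tag{2}$$

For admissible $r$ and a standard Gaussian $X\in\mathbb R^w$, put
$$Y=\big(\phi_r(X),\ \beta\sqrt w/(\sigma r)\big).\tag{3}$$
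The norm $|Y|$ is $K$-Lipschitz in $X$, and $\mathbb E|Y|^2=wm(r)$. So $|Y|/\sqrt{wm(r)}-1$ is concentrated. Applied to the network, this gives
$$r_l=\sigma\sqrt{m(r_{l-1})}\;r_{l-1}\,(1+\Delta_l),\tag{4}$$
where $\Delta_l$ is concentrated conditionally on the earlier layers.

The next lemma says that one layer either gives two vectors different patterns, or multiplies the sine of their angle by at least about $\sqrt\psi$.

**Lemma 2.** *Let $u,v$ be nonzero vectors at angle $\theta\in(0,\pi)$, with $r=|u|$ admissible. Let $\theta'$ be the angle between $\Phi_l(u)$ and $\Phi_l(v)$. Let $A$ be the event that $G^lu$ and $G^lv$ have the same signs and at least $w/4$ positive entries. Then, for $1\le s\le cw$,*
$$\mathbb E[T^s;A]\le e^{Cs^2/w},\qquad\text{where } T=\sqrt{\psi(r)}\,\frac{\sin\theta}{\sin\theta'}.$$

*Proof.* Write $G^lv=|v|\xi$ and $G^lu=rX$, where $X=\xi\cos\theta+\eta\sin\theta$ and $\xi,\eta$ are independent standard Gaussian vectors. Then $\Phi_l(u)$ is a positive multiple of the vector $Y$ in (3), and $\Phi_l(v)$ is a function of $\xi$. Let $P$ be the orthogonal projection onto $\Phi_l(v)^\perp$, and put $H=|PY|/\sin\theta$. On $A$ we have $T=\sqrt\psi\,|Y|/H$. Also,
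$$\mathbb P(A)\le(1-\theta/\pi)^w\le e^{-w\theta/\pi}.\tag{5}$$

We first prove a crude bound. Let $I=\{i:\xi_i>0\}$. On $A$, the restriction of $Y$ to $I$ is $X_I$, and that of $\Phi_l(v)$ is a multiple of $\xi_I$. So $H$ is at least the distance from $\eta_I$ to the line through $\xi_I$. Given $\xi$, this distance has a chi distribution with $|I|-1\ge w/5$ degrees of freedom. Its moment of order $-4s$ is at most $(C/\sqrt w)^{4s}$, while $\mathbb E|Y|^{4s}\le(C\sqrt w)^{4s}$. By Cauchy–Schwarz,
$$\mathbb E[T^{2s};A]\le C^s.\tag{6}$$
If $\theta$ exceeds a constant $\theta_0>0$, then (5) and (6) give $\mathbb E[T^s;A]\le1$ for $s\le cw$. So assume that $\theta\le\theta_0$, with $\theta_0$ small.

Put $\mu_i=\mathbb E[\phi_r'(X_i)\mid\xi]^2$. These variables are independent and identically distributed in $[0,K^2]$. Let $\mu$ be their mean. If $X_i'$ is formed from $\xi_i$ and an independent copy of $\eta_i$, then
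$$\mu=\mathbb E\,\phi_r'(X_i)\phi_r'(X_i')=D-\tfrac12\mathbb E\big(\phi_r'(X_i)-\phi_r'(X_i')\big)^2\ge D-C\theta .$$
The inequality holds because $\phi_r'$ has total variation at most $2K$, and any fixed point lies between $X_i$ and $X_i'$ with probability at most $C\theta$. In particular, $\mu\ge1/4$.

Gaussian integration by parts gives
$$\operatorname{Var}(Y_i\mid\xi)\ge\operatorname{Cov}(Y_i,\eta_i\mid\xi)^2=\mu_i\sin^2\theta .$$
The $Y_i$ are independent given $\xi$, and $\sum_i(1-P_{ii})\le1$. Therefore
$$\mathbb E[H^2\mid\xi]\ge\sum_{i\le w}P_{ii}\mu_i\ge\sum_{i\le w}\mu_i-K^2 .$$
Since $H$ is $K$-Lipschitz in $\eta$, it follows that $\mathbb E[H\mid\xi]^2\ge\sum_i\mu_i-2K^2$.

The three variables
$$U_1=\frac{\sum_i\mu_i-2K^2}{w\mu}-1,\qquad U_2=\frac{H-\mathbb E[H\mid\xi]}{\sqrt{w\mu}},\qquad U_3=\frac{|Y|}{\sqrt{wm}}-1$$
are concentrated, the first by Hoeffding's inequality. Let $A'$ be the event that all three are at most $1/4$ in absolute value. On $A\cap A'$,
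$$T\le\sqrt{\frac D\mu}\;\frac{1+U_3}{\sqrt{1+U_1}+U_2}\le e^{C\theta+\Xi},\qquad \Xi=U_3-\frac{U_1}2-U_2+C\sum_jU_j^2 .$$
Apply Cauchy–Schwarz on $A\cap A'$ and on $A\setminus A'$, and use (1), (2), (5) and (6). This gives
$$\mathbb E[T^s;A]\le e^{Cs\theta-w\theta/2\pi}\,e^{Cs^2/w}+C^se^{-cw}.$$
When $s/w$ is below a small constant, the first factor is at most $1$ and the last term is at most $C/w$. ∎

*Proof of Theorem 1.* Let $\mathcal G_l$ be the event that, for each $j\le l$, at least $w/4$ entries of $z^j(x)$ exceed $r_{j-1}/2$. Since $\mathbb P(Z>1/2)>0.3$, we have $\mathbb P(\mathcal G_L)\ge1-Le^{-cw}$. On $\mathcal G_L$ we have $r_l\ge\sigma r_{l-1}/4$, and hence $1+\Delta_l\ge c$.

For $y\ne x$, let $\theta_l$ be the angle between $u^l(x)$ and $u^l(y)$. The constant last coordinate of $u^0$ gives $\sin\theta_0\ge|x-y|/(2\sqrt d)$. Let $\mathcal G_l(y)$ be the event that $\mathcal G_l$ holds and that $x,y$ have the same pattern in the first $l$ layers. Applying Lemma 2 to one layer at a time yields
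$$\mathbb E\big[e^{sS_l(x)}(\sin\theta_l)^{-s};\ \mathcal G_l(y)\big]\le e^{Cs^2L/w}\Big(\frac{2\sqrt d}{|x-y|}\Big)^{s}.\tag{7}$$

*Part (a).* We may drop the factor $(\sin\theta_l)^{-s}\ge1$ from (7). We also have $e^{sS_l}\le e^{CsL}$ always. A ball of radius $t\sqrt d$ has volume at most $(5t)^d$. As $s\le d$, the set of $y$ in the cube with $(2\sqrt d/|x-y|)^s>\lambda$ therefore has volume at most $10^s/\lambda$. Integrating over $y$ and summing over $l$ gives
$$\mathbb E\big[e^{sS^*}\operatorname{vol}\mathcal C(x);\ \mathcal G_L\big]\le(L+1)\,e^{Cs^2L/w}\Big(1+\int_1^{e^{CsL}}\frac{10^s}\lambda\,d\lambda\Big)\le L^2e^{Cs+Cs^2L/w}.$$
By Markov's inequality, (a) holds on $\mathcal G_L$ outside an event of probability $\delta/2$.

*Part (b).* Put $Q=(wLd/\delta)^{C_1}e^{C_1L/w}$ with a large constant $C_1$. Let $J_{k,l}=(r_k/r_l)\,\Phi_l'\cdots\Phi_{k+1}'$, evaluated along the trajectory of $x$. We claim that on $\mathcal G_L$, outside an event of probability $\delta/2$, the following hold for all indices:
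$$\|G^l\|\le Q,\qquad |g|\le Q,\qquad|z_i^l(x)|\ge r_{l-1}/Q,\tag{8}$$
$$\|J_{k,l}\|\le Qe^{S_l-S_k},\tag{9}$$
$$|\partial_iF(x)|\ge Q^{-1}r_Le^{S_L}.\tag{10}$$

The bounds (8) follow from Gaussian tail and density bounds. For (9), use (4) to write
$$\|J_{k,l}\|=e^{S_l-S_k}\cdot\frac{\|\Phi_l'\cdots\Phi'_{k+1}\|}{\prod_{j=k}^{l-1}\sigma\sqrt{D(r_j)}}\cdot\prod_{j=k+1}^l\frac1{1+\Delta_j}.$$
By Lemma 1(a), applied to each column, the middle factor has second moment at most $w+d+1$ on $\mathcal G_l$. On $\mathcal G_l$ we also have $(1+\Delta_j)^{-1}\le1-\Delta_j+C\Delta_j^2$. This upper bound is always nonnegative and has conditional mean at most $1+C/w$. So the last factor has mean at most $e^{CL/w}$ on $\mathcal G_l$. Markov's inequality and a union bound give (9).

For (10), take $s=1$ and $y=x+te_i$ in (7), and note that $\sin\theta_L\le|u^L(y)-u^L(x)|/r_L$. Fatou's lemma as $t\to0$ gives
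$$\mathbb E\big[r_Le^{S_L}/|\partial_iu^L(x)|;\ \mathcal G_L\big]\le2\sqrt d\,e^{CL/w}.$$
Given the hidden layers, $\partial_iF(x)$ is Gaussian with standard deviation $|\partial_iu^L(x)|$. This proves (10).

The rest of the argument is deterministic. Put $v_l(y)=(u^l(y)-u^l(x))/r_l$, so that $v_l=\Psi_l(v_{l-1})$ with
$$\Psi_l(v)=\big(\Phi_l(u^{l-1}(x)+r_{l-1}v)-u^l(x)\big)/r_l .$$
If $|v|\le1/(2Q^2)$, then by (8) each preactivation changes by at most a fraction $Q^2|v|\le1/2$ of its value. So no sign changes. Since $t\phi''(t)$ is bounded and $r_l\ge\sigma r_{l-1}/4$, we get
$$\|\Psi_l'(v)-\Psi'_l(0)\|\le CQ^3|v|\le Q^4|v|.$$

Consider the ball $|y-x|\le Q^{-11}e^{-S^*}$. We show by induction on $l$ that on this ball the pattern of the first $l$ layers is constant, and
$$\|v_l'(y)-v_l'(x)\|\le Q^{-3}e^{S_l}.\tag{11}$$
The case $l=0$ holds because $v_0'$ is constant, with norm at most $1$. If (11) holds for all $k<l$, then (9) gives $\|v_k'(y)\|\le2Qe^{S_k}$, and hence $|v_k(y)|\le2Q^{-10}$. So the pattern of layer $l$ is constant as well. Telescoping the chain rule gives
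$$v_l'(y)-v_l'(x)=\sum_{k=1}^lJ_{k,l}\,\big[\Psi_k'(v_{k-1}(y))-\Psi_k'(0)\big]\,v'_{k-1}(y).$$
Each term has norm at most
$$Qe^{S_l-S_k}\cdot2Q^{-6}\cdot2Qe^{S_{k-1}}\le CQ^{-4}e^{S_l}.$$
Since $Q\ge CL$, this proves (11).

Thus $F$ is smooth on the ball, and $|\partial_iF(y)-\partial_iF(x)|\le Q^{-2}r_Le^{S_L}$. By (10), no partial derivative vanishes there. The ball meets the cube in a convex set, so (b) follows.

*Part (c).* Let $\mathcal Z_l$ be the set of inputs at which some preactivation in the first $l$ layers is zero. Let $\Sigma_l\subseteq\mathcal Z_l$ be the closed set of inputs near which $u^l$ is not $C^1$. We show by induction that $\Sigma_l=\mathcal Z_l$ almost surely. Both sets are empty for $l=0$.

Condition on the first $l-1$ layers. Outside $\mathcal Z_{l-1}$, the map $u^{l-1}$ is smooth and nonzero. By parametric transversality, $0$ is almost surely a regular value of each $z_i^l$ there. As $a\ne1$, this gives $\mathcal Z_l\setminus\mathcal Z_{l-1}\subseteq\Sigma_l$.

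For $l\ge2$, choose a countable dense subset of $\mathcal Z_{l-1}$ on which $u^{l-1}\ne0$. This is possible because the square weight matrices are almost surely invertible, so $u^{l-1}$ can vanish only on $\{z^1=0\}$, which is nowhere dense in the hyperplane $\{z^1_1=0\}$. Almost surely, $z^l$ has no zero entry at any chosen point. Layer $l$ is then a local diffeomorphism of the $w$ activations, so these points of $\Sigma_{l-1}$ belong to $\Sigma_l$. Taking the closure completes the induction.

Finally, for each rational open ball that meets $\Sigma_L$, the vectors $g$ for which $g\cdot u^L$ is $C^1$ on that ball form a proper subspace. So almost surely no response region meets $\mathcal Z_L$, and the pattern is constant on each of them. ∎

## 4 Standard Initializations

We now evaluate the sums $S_l$ and deduce the counts. Throughout this section, $\phi,\sigma,\beta$ and $p\in(0,1)$ are fixed, $d$ may vary, and
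$$w,L\to\infty,\qquad\log w=o(L),\qquad\log L=o(w).\tag{12}$$
Limits are in probability, and "w.h.p." means with probability tending to $1$.

Let $N$ be the least number of cells whose union has volume at least $p$. Our upper bounds on $N$ also hold with response regions in place of cells. So do our lower bounds, provided that $a\ne1$ or $d=1$. The next lemma proves both versions.

**Lemma 3.** *Let $\Lambda\ge0$ be deterministic.*

*(a) If $\inf_x\mathbb P(S^*(x)\le\Lambda)\to1$, then w.h.p.*
$$\log N\le d\big(\Lambda+C\log(wLd)+CL/w\big).$$

*(b) If $\phi$ is saturating, $\inf_x\mathbb P(S_L(x)\ge\Lambda)\to1$ and $1\le s\le\min(d,cw)$, then w.h.p.*
$$\log N\ge s\big(\Lambda-C-CsL/w\big)-C\log(wL).$$

*Proof.* Call $x$ good if it satisfies the assumed inequality and the conclusions of Theorem 1 with $\delta=1/w$. By Fubini's theorem and Markov's inequality, the good inputs have volume $1-o(1)$ w.h.p.

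A ball of radius $\rho\le1/2$ centered in the cube meets it in volume at least $(\rho/\sqrt d)^d$. So Theorem 1(b) bounds the number of cells, or of response regions, that contain a good input. This proves (a).

A union of volume $p$ contains good inputs of volume at least $p/2$. So Theorem 1(a) proves (b) for cells, and Theorem 1(c) extends it to response regions when $a\neq1$.

Now let $d=1$. Require also of a good input that (10) holds, that $r_L/Q\le|F(x)|\le Qr_L$, and that $|\log r_L|\le CL$. These conditions hold w.h.p. At a good input,
$$|F'/F|\ge Q^{-2}e^\Lambda,\qquad\big|\log|F|\big|\le M:=CL+\log Q .$$
On a response region $F$ is injective. By a change of variables, the integral of $|F'/F|$ over the good part of the region is at most $4M$. That part thus has length at most $4MQ^2e^{-\Lambda}$, which gives (b). ∎

### 4.1 Xavier initialization and other variances

Let $\phi$ be saturating, and put $V(r)=\sigma r\sqrt{m(r)}$. The function $V$ is increasing. The function $m$ decreases strictly to $1/2$, starting from $(1+a^2)/2$ if $\beta=0$ and from $\infty$ if $\beta>0$. So there is a unique $r_*\in[0,\infty]$ such that $V(r)>r$ below $r_*$ and $V(r)<r$ above it. It is positive and finite exactly when
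$$\sigma^2<2,\quad\text{and either }\beta>0\text{ or }\sigma^2>2/(1+a^2).\tag{13}$$
In that case it solves $\sigma^2m(r_*)=1$, and we define
$$h=\tfrac12\log\psi(r_*)=\tfrac12\log\big(\sigma^2\,\mathbb E\,\phi'(r_*Z)^2\big).$$
Otherwise we put $h=0$. Write $h_+=\max(h,0)$.

Call $x$ *steady* if $|\Delta_l(x)|\le\epsilon_w$ for all $l\le L$, where $\epsilon_w\to0$. By (1) and (12), a fixed input is steady w.h.p. if $\epsilon_w$ decreases slowly enough.

**Lemma 4.** *Let $\phi$ be saturating. For each neighborhood of $r_*$ in $[0,\infty]$ there is a constant $l_0$ such that, for large $w$, $r_l(x)$ lies in it for all steady $x$ and all $l_0\le l\le L$. Consequently $S_l(x)=hl+o(L)$, uniformly over steady $x$ and $l\le L$.*

*Proof.* Fix $0<\rho<r_*$. For $r\le\rho$ we have $V(r)/r\ge V(\rho)/\rho>1$. For $r\ge\rho$ we have $V(r)\ge V(\rho)>\rho$. Since $\sigma\le r_0\le\sqrt2\sigma$, (4) shows that a steady trajectory passes $\rho$ within a bounded number of layers and then stays above it. The argument for $\rho>r_*$ is symmetric.

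Finally, $\log\psi$ is bounded at admissible points, and $\frac12\log\psi(r)\to h$ as $r\to r_*$. When $r_*$ is $0$ or $\infty$, this limit follows from Lemma 1(c). ∎

**Theorem 2.** *Assume (12).*

*(a) Let $\phi$ be saturating, and assume (13). If $d=o(w)$, then $\log N/(dL)\to h_+$. If $h>0$, then for arbitrary $d$, w.h.p. $\log N\ge c\min(d,w)L$. When $\beta=0$, we always have $h>0$.*

*(b) W.h.p. $\log N\le Cd\big(\log(wLd)+L/w\big)$ in each of the following cases:*

- *$\phi$ is ReLU or leaky ReLU;*
- *$\phi$ is saturating and $\sigma^2>2$;*
- *$\phi$ is saturating, $\beta=0$ and $\sigma^2\le2/(1+a^2)$.*

*Proof.* (a) Combine Lemmas 3 and 4, with $s=d$ for the first claim. For the second, take $s=\min(d,c'w)$ with $c'$ small compared with $h$. The third claim is Lemma 1(c).

(b) By Lemma 3(a), it suffices to show that $S^*(x)$ is bounded in probability, uniformly in $x$. In the first case, $S^*=0$ by Lemma 1(b). In the second, $V(r)\ge\sigma r/\sqrt2$, so $r_l$ grows geometrically for steady $x$. Since $\log\psi(r_l)\le C/r_l$, we get $S^*\le C$.

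In the third case, $\phi''(0^-)>0$ gives $\sigma^2m(r)\le1-c\min(r,1)$. Hence
$$\mathbb E[r_{l+1}^2\mid r_l]\le r_l^2-c\min(r_l^3,r_l^2).$$
Put $e_l=\mathbb Er_l^2$, a decreasing sequence. Jensen's inequality, applied to a convex minorant of $\min(q^{3/2},q)$, gives $e_{l+1}\le e_l-ce_l^{3/2}$. So $e_l\le C/(l+1)^2$, and Lemma 1(c) yields $\mathbb ES^*\le C\sum_le_l\le C$. ∎

For Xavier initialization with $\beta=0$, condition (13) reads $a>1$. This is $n>1$ for PoLU and $\alpha>1$ for ELU. If also $d\ge w$, the network has w.h.p. at least $e^{cwL}$ response regions and activation patterns. No choice of weights can give more than $2^{wL}$ patterns.

### 4.2 He initialization

For $\sigma^2=2$ we have $r_*=\infty$ and $h=0$, so a finer analysis is needed.

**Theorem 3.** *Let $\phi$ be saturating, $\sigma^2=2$ and $B=\sqrt{b^2+\beta^2}$. Assume (12) and $d=o(\sqrt w)$.*

*(a) If $\log^2w=o(L)$ and $L=o(w)$, then*
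$$\frac{\log N}{d\sqrt L}\to\sqrt{\frac2\pi}\,\frac\gamma B .$$

*(b) If $w=o(L)$, then*
$$\frac{\log N}{dL/\sqrt w}\to\frac{\sqrt5}4\,\frac\gamma B .$$

*Proof.* With $s=d$, the error terms of Lemma 3 are negligible in both cases. So it suffices to evaluate $S_L$ and $S^*$, uniformly in $x$.

The vectors $\xi^l=z^l(x)/r_{l-1}$ are independent standard Gaussians. Splitting their entries by sign gives $r_l^2=\chi_l\,r_{l-1}^2+\zeta_l$, where
$$\chi_l=\frac2w\sum_{\xi^l_i>0}(\xi_i^l)^2,\qquad\zeta_l=\beta^2+\frac2w\sum_{\xi_i^l<0}\phi(r_{l-1}\xi_i^l)^2 .$$
The $\chi_l$ are independent, with mean $1$ and variance $5/w$. Put
$$\Pi_{k,l}=\prod_{j=k+1}^l\chi_j,\qquad A_l=\sum_{k=1}^l\Pi_{k,l},$$
so that $A_l=\chi_lA_{l-1}+1$. The law of $(A_l)$ does not depend on $x$.

W.h.p. $x$ is steady, and every $\chi_l$ and $\zeta_l$ is within $o(1)$ of its conditional mean. The conditional mean of $\zeta_l$ tends to $B^2$ as $r_{l-1}\to\infty$. Fix $\epsilon>0$. By Lemmas 4 and 1(c), there is a constant $l_0$ such that for $l\ge l_0$ we have $|\zeta_l-B^2|\le\epsilon B^2$, and $\frac12\log\psi(r_l)$ is within a factor $1\pm\epsilon$ of $\gamma/(r_l\sqrt{2\pi})$. Subtracting the two recursions gives
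$$|r_l^2-B^2A_l|\le\epsilon B^2A_l+O_\epsilon(1)\,\Pi_{l_0,l}.$$
For fixed $l_1>l_0$, large $w$ and $l\ge l_1$, we have $A_l\ge\frac12(l_1-l_0)\Pi_{l_0,l}$. So the last term is at most $\epsilon B^2A_l$ once $l_1$ is large. It follows that both $S_L$ and $S^*$ equal
$$(1+O(\epsilon))\,\frac{\gamma}{B\sqrt{2\pi}}\sum_{l=1}^LA_l^{-1/2}+O_\epsilon(1).\tag{14}$$

(a) The martingale $\Pi_{0,k}$ has mean $1$ and variance at most $(1+5/w)^L-1=o(1)$. By Doob's inequality, $\Pi_{k,l}=1+o(1)$ uniformly. Hence $A_l\sim l$ uniformly, and the sum in (14) is $(2+o(1))\sqrt L$.

(b) Replace $\chi_l$ by $\max(\chi_l,1/2)$, which w.h.p. changes nothing. Taylor expansion gives
$$\mathbb E\log\chi_l\sim-\frac5{2w},\qquad\operatorname{Var}\log\chi_l\sim\frac5w,\qquad\mathbb E|\log\chi_l|^3\le Cw^{-3/2}.$$
It also gives $\mathbb E\chi_l^{\pm1}\le1+C/w$ and $\mathbb E\chi_l^{1/2}\le1-c/w$.

Put $X_l=A_l/w$. For a fixed integer $k\ge1$ and $l\ge kw$, define the truncation
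$$X_{l,k}=\frac1w\sum_{0\le i<kw}\Pi_{l-i,l}.$$
The inequality of arithmetic and harmonic means, applied to the last $\min(l,w)$ terms of $A_l$, gives
$$\mathbb EA_l^{-1}\le C/\min(l,w),\qquad\mathbb EX_{l,k}^{-1}\le C.\tag{15}$$

Split $X_l-X_{l,k}$ into blocks of $w$ terms, indexed by $j\ge k$. Block $j$ is $\Pi_{l-jw,l}$ times an independent variable of mean at most $C$. Since the square root is subadditive, $\mathbb E(X_l-X_{l,k})^{1/2}\le Ce^{-ck}$. We also have
$$0\le X_{l,k}^{-1/2}-X_l^{-1/2}\le X_{l,k}^{-2/3}(X_l-X_{l,k})^{1/6}.$$
Hölder's inequality and (15) therefore give
$$\mathbb E\big|X_{l,k}^{-1/2}-X_l^{-1/2}\big|\le Ce^{-ck}.\tag{16}$$

By Donsker's theorem for triangular arrays, $X_{l,k}$ converges in law to
$$I_k=\int_0^ke^{\sqrt5\,W_t-5t/2}\,dt,$$
where $W$ is a standard Brownian motion. By (15), the variables $X_{l,k}^{-1/2}$ are bounded in mean square, so their common mean tends to $\mathbb EI_k^{-1/2}$. Two of them are independent when their indices $l$ differ by at least $kw$. Their average over $kw\le l\le L$ thus has variance $O(kw/L)=o(1)$.

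The terms $X_l^{-1/2}$ with $l<kw$ have total mean $O(kw)=o(L)$, again by (15). Letting $k\to\infty$ and using (16), we obtain
$$\frac1L\sum_{l=1}^LX_l^{-1/2}\to\mathbb EI_\infty^{-1/2}.$$

Dufresne's identity [24] states that $\int_0^\infty e^{2(W_t-\nu t)}dt$ has the law of $1/(2\Gamma_\nu)$, where $\Gamma_\nu$ is a gamma variable of shape $\nu>0$ and unit scale. After a change of time, $I_\infty$ has the law of $2/(5\Gamma_1)$. Hence $\mathbb EI_\infty^{-1/2}=\sqrt{5\pi/8}$. The sum in (14) is therefore $(\sqrt{5\pi/8}+o(1))L/\sqrt w$, which proves (b). ∎

### 4.3 Counting all activation patterns

The number $N$ ignores very small cells. When $dL=o(w)$, they do not change the exponential rate.

**Theorem 4.** *Let $\phi$ be saturating, let $\sigma,\beta$ be arbitrary, and assume (12) and $dL=o(w)$. Then the total number of activation patterns on the cube is $\exp\big((h_++o(1))\,dL\big)$, in probability.*

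*Proof.* The lower bound is trivial if $h_+=0$, and otherwise follows from Theorem 2(a).

For the upper bound, fix $0<\epsilon<1$. Take grids $\mathcal M'\subset\mathcal M$ in the cube, with meshes of order $e^{-(h_++\epsilon)L}$ and $e^{-C_2L}$, where $C_2$ is a large constant. Then $|\mathcal M|=e^{o(w)}$. If $\epsilon_w$ decreases slowly enough, the following hold w.h.p.

1. Every point of $\mathcal M$ is steady, and $\|G^l\|\le3\sqrt w$ for all $l$.
2. For all $x,y\in\mathcal M$ and all $l$, with $u=u^{l-1}(x)$ and $v=u^{l-1}(y)$,
$$|\Phi_l(u)-\Phi_l(v)|^2\le\Big(\sigma^2\sup_{0\neq t\in[u,v]}D(|t|)+\epsilon_w\Big)|u-v|^2 .$$

For item 2, Lemma 1(a) along the segment $[u,v]$ bounds the conditional mean. Bernstein's inequality then bounds each failure probability by $2e^{-cw\epsilon_w^2}$.

Put $\rho_l=|u^l(x)-u^l(y)|/r_l(x)$. The function $D$ is continuous, monotone and bounded, so it is uniformly continuous in $\log r$. By item 2 and (4),
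$$\rho_l\le(1+o(1))\sqrt{\psi(r_{l-1}(x))}\,\rho_{l-1}$$
as long as $\rho_{l-1}=o(1)$.

Let $x$ be the point of $\mathcal M'$ nearest to $y\in\mathcal M$. Lemma 4 and induction give $\rho_l\le e^{-\epsilon L/2}$ for all $l$. Each layer is $C$-Lipschitz by item 1, and $r_l(x)\ge c^{\,l+1}$. So if $C_2$ is large, every $y$ in the cube satisfies $\rho_l\le2e^{-\epsilon L/2}$ for some $x\in\mathcal M'$ and all $l$.

The pattern of such a $y$ can differ from that of $x$ only at neurons with
$$|z^l_i(x)|\le6\sqrt w\,e^{-\epsilon L/2}\,r_{l-1}(x).$$
Their number $k(x)$ is binomial, with $wL$ trials and success probability at most $1/(wL)$. Hence $\mathbb E2^{k(x)}\le e$. There are at most $\sum_{x\in\mathcal M'}2^{k(x)}$ patterns, and Markov's inequality finishes the proof. ∎

### 4.4 Discussion on the result

PoLU was designed to let the slope vary independently of the saturation. Our results separate the roles of these two features. With $\beta=0$, the slope alone decides whether a Xavier network has a positive exponential rate. Under He initialization, the activation enters the exponent only through $\gamma/b$. This ratio is $n^2/(2n+1)$ for PoLU and $\alpha/2$ for ELU. Both increase with the slope, and at equal slope ELU has the larger value.

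The additional regions come with larger gradients. By (9) and (10), $e^{S_L}$ is also the size of the input gradient relative to $r_L$, up to powers of $Q$. This is consistent with the report in [1] that large powers make a network too sensitive to its input.

The results have limits. They concern fully connected networks with Gaussian parameters, before training. Apart from Theorem 4, the upper bounds count the regions that cover a fixed fraction of the volume. We have not determined the constant in the exponent when $d$ is proportional to $w$, or under He initialization when $L$ is proportional to $w$.

## 5 Conclusions

We bounded the size of the region around an input of a random rectifier network from both sides, using only the norms along its forward pass. For PoLU and ELU, in the ranges of depth and input dimension stated above, this determines the exponential growth rate of the number of regions that cover most inputs. With zero biases after the first layer, the rate under Xavier initialization is positive exactly when the slope exceeds one. Under He initialization, the growth is a stretched exponential while the depth is small compared with the width. Once the depth is much larger than the width, it is exponential, at a rate of order $w^{-1/2}$ per layer and input dimension.
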